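\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}
\allowdisplaybreaks

\title{\bf Posterior Selection of an Unidentified Measurement Mechanism\\ in Treatment Policy Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

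\begin{document}
\maketitle

\begin{abstract}
When a categorical confounder is recorded with error, many measurement mechanisms fit the observed distribution exactly, and they can imply opposite treatment decisions. Liu and Ghassami (2026) propagate this uncertainty through a posterior distribution, with a squared-exponential Gaussian process prior on the logits of the latent class probabilities. We ask where this posterior goes as the sample grows. For nondegenerate real-analytic truths and light-tailed priors on the process amplitudes, we prove that it concentrates on the mechanisms whose latent logits extend holomorphically to the largest Bernstein ellipse. Closed sets of other mechanisms receive posterior probability at most $\exp(-n^{1-o(1)})$, even if they contain the true one. For heavy-tailed amplitude priors and truths that are ratios of entire functions, we prove a large deviation principle with an explicit rate function. The results hold for any number of classes and inputs, and the selected set does not depend on the prior weights of the mechanisms. An arbitrarily small change in the truth can move the limit to any strictly compatible mechanism. In a model with linear outcome densities, the posterior concludes that there is no measurement error, and the resulting conservative policy gives a harmful treatment to everyone.
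\end{abstract}

\section{Introduction}\label{sec:intro}
Treatment decisions are often learned from records in which an important confounder, such as disease severity, is misclassified. Causal effects can be restored if the measurement mechanism is known \citep{kuroki}. When it is unknown, a whole set of mechanisms is compatible with the observed law, and the conditional average treatment effect (CATE) may change sign across that set.

\citet{liu} propose a Bayesian solution. They combine a prior on the measurement mechanism with a multinomial-logit Gaussian process (GP) prior on the latent class probabilities, and recommend treatment when a lower posterior quantile of the CATE is positive. They prove that the mechanism is not locally identified. They also point out that their stability analysis does not determine which mechanisms the posterior learns. Experience with parametric models suggests that the posterior should stay spread over the compatible mechanisms, so that a lower quantile protects against unfavorable ones.

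In this paper, we determine the large-sample behavior of this posterior at a fixed data-generating law, and find that it does not stay spread. Each compatible mechanism implies its own latent class probabilities. They are positive at real inputs, but their analytic continuations can vanish at complex inputs, and these zeros are singularities of the logits. Sample paths of the GP are entire functions, and the prior cost of imitating a singularity increases as the singularity approaches the support of the data. The posterior therefore selects the mechanisms that keep the singularities farthest away.

Section~\ref{sec:problem} describes the model and defines the relevant distance to a singularity. Section~\ref{sec:main} gives the selection rule, with matching upper and lower bounds on posterior probabilities. Section~\ref{sec:unique} studies the uniqueness and instability of the selected mechanism. Section~\ref{sec:policy} derives the consequences for treatment policies, and Section~\ref{sec:conc} concludes. Proofs are in Appendix~\ref{app:proofs}.

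\subsection{Related Work}
In regular partially identified models with a finite-dimensional reduced form, the limiting posterior is the conditional prior given the identified parameter \citep{poirier,moon,gustafson}. \citet{florens} show that nonparametric priors can behave differently: a parameter that is not identified in the sampling model may be identified outside a prior-null set. A statement of that kind does not locate the posterior at a specified truth, and the truths at which we find a wrong limit belong to the null set. Identification of misclassification rates through a parametric logistic link is studied by \citet{duan}. \citet{tamer} place a GP prior on the observable conditional probabilities and prove consistency for the identified set itself.

The closest fixed-truth result that we know is due to \citet{tuo}. For noiseless computer model calibration, they show that a GP likelihood estimator of an unidentified parameter converges to the value that minimizes the reproducing kernel Hilbert space norm of a discrepancy function. They require all candidate functions to belong to that space. In our problem, typically at most one candidate does, and often none. We also treat the full posterior, with noisy categorical data and a nonlinear link.

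Contraction rates for squared-exponential priors are given by \citet{vdv}, and the order of their small-ball probabilities by \citet{aurzada} and \citet{kuhn}. \citet{karvonen} discuss the overconfidence caused by analytic kernels, and \citet{pramanick} bound lengthscale estimators at deterministic functions. Bounds up to constants cannot rank the mechanisms considered here, so we derive the leading constants. Our proofs use the power series basis of the Gaussian kernel \citep{steinwart}, standard likelihood bounds \citep{wong,ghosal}, and the idea of excluding sets through their prior mass \citep{castillo}. The three-circles step is in the spirit of classical overconvergence arguments \citep{walsh}.

\section{Problem Description}\label{sec:problem}
Let $A\in\{0,1\}$ be the treatment, $Y$ the outcome and $X$ the covariates, and put $Z=(Y,A,X)$. The latent confounder $U$ and its measurement $W$ both take values in $\{1,\dots,k\}$, where $k\ge2$, and $W$ is independent of $Z$ given $U$. We observe $n$ independent copies of $(W,Z)$.

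We write $z=(v,s)$, where $v\in[-1,1]^D$ collects the $D\ge1$ continuous coordinates after rescaling. The discrete coordinates $s$ take $S$ values, which we call \emph{strata}. Throughout, $Z$ has a density that is bounded away from zero on each stratum, and both treatments occur at every covariate value. Let $b_0(z)$ be the true vector of probabilities $p(W=w\mid Z=z)$.

\subsection{Compatible Mechanisms and the Posterior}
Let $\M$ be a compact set of invertible column-stochastic $k\times k$ matrices, the candidates for $P(W\mid U)$. A mechanism $M$ implies the latent class probabilities $r_M=M^{-1}b_0$. The \emph{strictly compatible} mechanisms are
\[
\M^\circ=\{M\in\M: r_{M,u}(z)>0\text{ for all }u\text{ and }z\}.
\]
Every $M\in\M^\circ$ is the true mechanism of a causal model that has the given observed law and is unconfounded given $(U,X)$; see the proof of Proposition~5 in \citet{liu}.

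The fitted model is $b=Mr$, where $r_u=e^{f_u}/\sum_{u'}e^{f_{u'}}$, $f_k=0$, and
\[
f_u=c_u+\alpha_uG_u,\qquad u=1,\dots,k-1.
\]

\begin{assumption}[Prior]\label{ass:prior}
Under the prior $\Pi$, the matrix $M$ and all the $c_u$, $\alpha_u$ and $G_u$ are independent.
\begin{enumerate}
\item For each $M_0\in\M$ there is $C$ such that $\Pi\{\|M-M_0\|\le\epsilon\}\ge\epsilon^C$ for all small $\epsilon>0$.
\item The intercepts $c_u$ are nondegenerate normal variables. The amplitudes $\alpha_u>0$ have a common law.
\item Each $G_u$ is a centered GP with kernel $\exp\{-\sum_i(z_i-z_i')^2/(2\rho_i^2)\}$. The lengthscales $\rho_i$ may depend on $Z_1,\dots,Z_n$, and almost surely they eventually lie in a fixed compact subset of $(0,\infty)$.
\end{enumerate}
\end{assumption}

We write $\Pi_n$ for the marginal posterior of $M$ under the likelihood $\prod_{i\le n}b_{W_i}(Z_i)$.

\begin{remark}\label{rem:source}
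Assumption~\ref{ass:prior} covers the mechanism prior and the empirical lengthscales of \citet{liu}. Their lengthscales are half the sample ranges, which converge almost surely. Their truncated discrete normal mechanism has entries $M_{wu}\propto q^{(w-u)^2}$, where $q=e^{-1/(2\sigma^2)}$ and $\sigma^2\in[0,2]$. This matrix is positive definite up to column scaling, and hence invertible. They put a Beta prior on an affine function of the trace of $M$. The trace is smooth in $q\in[0,e^{-1/4}]$ with strictly negative derivative, so $M$ is a Lipschitz function of it and part~1 holds. Each column has its unique maximum on the diagonal, so no two members of the family differ only by a permutation of columns.
\end{remark}

The amplitude prior is left to the user in that procedure. We consider two classes.

\begin{definition}[Amplitude tails]
The amplitude prior is \emph{light-tailed with index} $\gamma$ if either $\alpha_u$ is bounded and $\gamma=1$, or $-\log\Pi\{\alpha_u>\ell\}=\ell^{\theta+o(1)}$ as $\ell\to\infty$ for some $\theta>0$ and $\gamma=\theta/(\theta+2)$. It is \emph{heavy-tailed} if there are $c,C>0$ such that $\Pi\{\alpha_u>\ell\}\le\ell^{-c}$ and $\Pi\{\ell\le\alpha_u\le2\ell\}\ge\ell^{-C}$ for all large $\ell$.
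\end{definition}

Fixed, half-normal and Gamma amplitudes are light-tailed. Half-Cauchy, half-$t$ and inverse-Gamma amplitudes are heavy-tailed.

\subsection{Analytic Continuation of the Latent Logits}

\begin{assumption}[Truth]\label{ass:truth}
On each stratum, $b_0$ extends holomorphically to a neighborhood of $[-1,1]^D$. The set $\M^\circ$ is nonempty. No component of any $r_M$, $M\in\M$, vanishes identically on a stratum.
\end{assumption}

The last condition holds whenever the components of $b_0$ are linearly independent on each stratum. We call $b_0$ an \emph{entire ratio} if, on each stratum, $b_0=F/\sum_wF_w$ for a vector $F$ of entire functions that are positive on the cube. Examples include logistic, probit and linear probability models with polynomial predictors, for either $W$ or $U$.

For $t>0$, let $E_t\subset\mathbb{C}^D$ be the product of $D$ copies of the open Bernstein ellipse with foci $\pm1$ and semi-axes $\cosh t$ and $\sinh t$.

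\begin{definition}[Bernstein exponents]
For $M\in\M^\circ$, let $f_{M,u}=\log(r_{M,u}/r_{M,k})$ and
\[
\beta_u(M)=\sup\{t>0: f_{M,u}(\cdot,s)\text{ extends holomorphically to }E_t\text{ for every }s\}\in(0,\infty].
\]
For $M\notin\M^\circ$, put $\beta_u(M)=0$. With $1/0=\infty$ and $1/\infty=0$, define
\[
\beta(M)=\min_{u<k}\beta_u(M),\qquad I(M)=\sum_{u<k}\beta_u(M)^{-(D+1)}.
\]
\end{definition}

For an entire ratio with $D=1$, the exponent $\beta_u(M)$ is the value of $t$ at which the ellipse first reaches a zero or a pole of $(M^{-1}F)_u/(M^{-1}F)_k$ on some stratum.

\section{Posterior Limits under Gaussian Process Priors}\label{sec:main}

\subsection{Light-Tailed Amplitude Priors}

\begin{theorem}\label{thm:light}
Suppose that Assumptions~\ref{ass:prior} and \ref{ass:truth} hold and the amplitude prior is light-tailed with index $\gamma$. Then $\M^*=\arg\max_{\M}\beta$ is a nonempty compact subset of $\M^\circ$, and the posterior probability of every neighborhood of $\M^*$ tends to one almost surely.

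More precisely, let $d_n=\log n/(\gamma\log\log n)$. For every nonempty closed $\cC\subset\M\setminus\M^*$, and every open $\cO\subset\M$ with $0<\sup_\cO\beta<\infty$, almost surely,
\begin{align}
\Pi_n(\cC)&\le\exp\big\{-n\,e^{-(2\max_\cC\beta+o(1))d_n}\big\},\label{eq:light_up}\\
\Pi_n(\cO)&\ge\exp\big\{-n\,e^{-(2\sup_\cO\beta-o(1))d_n}\big\}.\label{eq:light_low}
\end{align}
\end{theorem}

The right side of \eqref{eq:light_up} is $\exp(-n^{1-o(1)})$. Thus the posterior rejects mechanisms that fit the observed law exactly at a nearly exponential rate.

\subsection{Heavy-Tailed Amplitude Priors}
A heavy-tailed amplitude makes non-entire logits far less costly. Selection is then slower, but it still occurs.

\begin{theorem}\label{thm:heavy}
Suppose that Assumptions~\ref{ass:prior} and \ref{ass:truth} hold, $b_0$ is an entire ratio, and the amplitude prior is heavy-tailed. Then $I$ is lower semicontinuous and has a finite minimum. Let
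\[
V_n=\frac{S\,(\log n)^{D+1}\log\log n}{2^{D+2}\,(D+1)!}.
\]
For every closed $\cC\subset\M$ and every open $\cO\subset\M$, almost surely,
\[
\limsup_{n\to\infty}\frac{\log\Pi_n(\cC)}{V_n}\le-\big(\inf_\cC I-\min_\M I\big),\qquad
\liminf_{n\to\infty}\frac{\log\Pi_n(\cO)}{V_n}\ge-\big(\inf_\cO I-\min_\M I\big).
\]
In particular, the posterior concentrates on $\M^*=\arg\min_\M I$.
\end{theorem}

\begin{remark}
In both theorems, the selected set $\M^*$ minimizes a norm of the vector $(1/\beta_u(M))_{u<k}$. It is the $\ell^\infty$ norm for light tails and the $\ell^{D+1}$ norm for heavy tails, so the rules agree for a binary confounder. Neither rule involves the prior weights on $\M$, the lengthscales or the density of $Z$.
\end{remark}

The main steps of the proofs are as follows. Fitting $b_0$ to accuracy $\epsilon$ with mechanism $M$ forces $f_u$ to use polynomial terms up to degree $d\approx\log(1/\epsilon)/\beta_u(M)$. Terms of degree $d$ in $G_u$ have size about $d^{-d/2}$. Under light tails, making them large enough has prior probability about $\exp(-d^{\gamma d})$, which caps the usable degree near $d_n$. The mechanism with the smallest approximation error at that degree is selected. Under heavy tails, the amplitude can grow to $d^{d/2}$, and the main cost is that all lower-degree coefficients must then be unusually small. This cost has order $d^{D+1}\log d$ on the logarithmic scale, and it adds across classes.

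\section{Uniqueness and Instability of the Selected Mechanism}\label{sec:unique}
Call $\M$ \emph{labeled} if no two of its members differ only by a permutation of columns. The truncated discrete normal family is labeled, by Remark~\ref{rem:source}.

\begin{proposition}\label{prop:unique}
\begin{itemize}
\item[(a)] Let $\M$ be labeled. Suppose that for some $M_1\in\M^\circ$, on every stratum, the functions $f_{M_1,1},\dots,f_{M_1,k}$ are entire with nonconstant pairwise differences. Then Assumption~\ref{ass:truth} holds, $b_0$ is an entire ratio, and $M_1$ is the unique maximizer of $\beta$ and the unique minimizer of $I$.
\item[(b)] Let $k=2$ and $D=1$, let $\M$ be the truncated discrete normal family, and let $b_0$ be an entire ratio satisfying Assumption~\ref{ass:truth}. Then $\M^*$ is finite, unless $\zeta\mapsto b_{0,1}(\cos\zeta,s)$ is doubly periodic for some stratum $s$.
\end{itemize}
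\end{proposition}

\begin{remark}
By part (a), the posterior recovers the true mechanism for almost every truth drawn from the prior. It also does so when the true latent logits are polynomials with nonconstant differences. Apart from the truncation of the outcome, the simulation design of \citet{liu} has latent logits that are affine in the continuous variables. Designs of this kind are favorable to the method, because their true mechanism has $\beta=\infty$.
\end{remark}

Part (a) does not require $M_1$ to be the true mechanism, and this leads to the next result. Fix the law of $Z$. Let $\mathcal B$ be the set of continuous, strictly positive conditional probability vectors, with the supremum norm. Write $\M^\circ(b)$ for the strictly compatible set when the truth is $b$.

\begin{corollary}\label{cor:any}
Suppose that Assumption~\ref{ass:prior} holds, $\M$ is labeled, and the amplitude prior is light-tailed or heavy-tailed.
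\begin{itemize}
\item[(a)] Let $b\in\mathcal B$ and $M_0,M_1\in\M^\circ(b)$. There are causal models with true mechanism $M_0$, and with $b_0$ arbitrarily close to $b$, under which $\Pi_n$ converges almost surely to the point mass at $M_1$.
\item[(b)] For every $b_0$ outside a meager subset of $\mathcal B$, and every $M\in\M^\circ(b_0)$, there is a sequence of sample sizes along which $\Pi_n$ converges in probability to the point mass at $M$.
\end{itemize}
\end{corollary}

Part (b) follows from part (a) by the category argument of \citet{freedman}. It shows that some regularity of the truth is needed for any selection rule. Under continuity alone, the posterior generically becomes certain of each strictly compatible mechanism in turn.

\section{Treatment Policy Design}\label{sec:policy}

\subsection{Limits of Quantile-Based Regimes}
Fix $(x,w)$. Let $p_x$ and $p_{a,x}$ be the probability vectors of $W$ given $X=x$ and given $(A,X)=(a,x)$. Let $\boldsymbol m_{a}$ have entries $\E[Y\mid A=a,X=x,W=w']$, $w'=1,\dots,k$. Collect these vectors in $\boldsymbol\nu$, with true value $\boldsymbol\nu_0$. By Theorem~2 of \citet{liu}, the CATE $\E[Y^{(1)}-Y^{(0)}\mid X=x,W=w]$ under mechanism $M$ is
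\[
T(M,\boldsymbol\nu)=\Big[B_M(p_x)\big\{B_M(p_{1,x})^{-1}\boldsymbol m_1-B_M(p_{0,x})^{-1}\boldsymbol m_0\big\}\Big]_w,
\]
where $B_M(p)=\diag(p)^{-1}M\diag(M^{-1}p)$. Their procedure draws $M$ from $\Pi_n$ and $\boldsymbol\nu$ from a second posterior module. Their $(X,W)$-healthcare regime treats when a fixed lower quantile of $T(M,\boldsymbol\nu)$ is positive.

\begin{corollary}\label{cor:policy}
In the setting of Theorem~\ref{thm:light} or \ref{thm:heavy}, suppose that $\M^*=\{M^*\}$ and the second module is consistent for $\boldsymbol\nu_0$. Put $\tau^*=T(M^*,\boldsymbol\nu_0)$. Then every posterior quantile of the CATE at a fixed level in $(0,1)$ converges in probability to $\tau^*$. Hence quantile credible intervals shrink to a point, and their coverage tends to zero unless the true CATE equals $\tau^*$. If $\tau^*\ne0$, then with probability tending to one the healthcare regime treats exactly when $\tau^*>0$.
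\end{corollary}

\begin{remark}
The limit is the same for every quantile level and every Beta prior on measurement quality. Agreement across a grid of such priors is therefore, in large samples, no evidence that a decision is robust to the measurement mechanism. The $X$-based bounds of \citet{liu} do not use $\Pi_n$ and are unaffected. Their combined regime is affected only through its veto.
\end{remark}

\subsection{An Example with a Harmful Limiting Policy}
Take $k=2$, no covariates, and $U$ uniform on $\{1,2\}$. Given $U$, generate $W$, $A$, $Y^{(0)}$ and $Y^{(1)}$ independently, with
\[
p(W\ne U\mid U)=\tfrac15,\qquad p(A=1\mid U=1)=\tfrac15,\qquad p(A=1\mid U=2)=\tfrac45.
\]
Let $Y^{(a)}$ given $U=u$ have density $(1+3\eta_{ua}y)/2$ on $[-1,1]$, whose mean is $\eta_{ua}=(-1)^u/5-a/20$, and set $Y=Y^{(A)}$. The truncated discrete normal model is correctly specified, with $\sigma^2=1/\log16\approx0.36$. The true CATE is $-1/20$ for both values of $W$.

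\begin{proposition}\label{prop:example}
In this model, let $\M$ be the truncated discrete normal family and let Assumption~\ref{ass:prior} hold, with a light-tailed or heavy-tailed amplitude prior. Then the posterior of $\sigma^2$ converges almost surely to the point mass at zero. With a consistent second module, the CATE credible intervals shrink to $43/340>0$ for both values of $W$, and the healthcare regime treats everyone with probability tending to one.
\end{proposition}

The limiting decision is that of the naive regime, which adjusts for $W$ as if it were $U$. The true mechanism has $\beta=\arcosh(4/3)\approx0.80$, whereas error-free measurement has $\beta=\arcosh(17/9)\approx1.25$.

\section{Conclusion}\label{sec:conc}
With a continuous input, a squared-exponential prior on the latent logits ranks observationally equivalent measurement mechanisms by the location of complex singularities. We have identified this ranking and the rate at which it overrides the prior on the mechanism. Narrow CATE intervals from this model can therefore reflect the analyticity of the prior's sample paths even when the sign of the effect is unidentified. One way to retain the ambiguity is to put the GP prior on the observable function $b$ and report the compatible mechanisms for each draw, as in \citet{tamer}.

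Our results assume equal numbers of latent and observed classes, a bounded rectangular support, and lengthscales that stay in a compact set. We have not shown that $\M^*$ is always a single point. The rates involve $\log\log n$, and we make no claim about the sample size at which the limit becomes a good approximation.

\appendix
\section{Proofs}\label{app:proofs}
Constants $c,C>0$ may change from line to line and do not depend on $n$ or on the degree $d$. Clipping the lengthscales to the compact set in Assumption~\ref{ass:prior} changes no almost sure limit, so we assume that they always lie in it. All prior estimates below are uniform over that set. The norm $\|\cdot\|_2$ refers to Lebesgue measure on each stratum, and $e^{f}$ denotes the vector $(e^{f_1},\dots,e^{f_k})^\top$.

\subsection{Polynomial Approximation of the Latent Logits}
Let $\cP_d$ be the polynomials in $v$ of total degree at most $d$. For a nondegenerate box $B\subset[-1,1]^D$, write $\|\cdot\|_B$ and $\dist_B$ for the supremum norm and distance on $B$. Define $E_t(B)$ and the tensor Chebyshev polynomials $T_j$, $j\in\mathbb N_0^D$, by affine rescaling. Let $\overline E_t(B)$ be the closure of $E_t(B)$, with $\overline E_0(B)=B$. We use three classical facts; see \citet{trefethen} for the one-variable form of the first.
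\begin{itemize}
\item[(P1)] If $h$ is holomorphic near $\overline E_t(B)$, $t\ge0$, and $|h|\le K$ on that set, its Chebyshev coefficients have modulus at most $2^DKe^{-t|j|}$. Also $|T_j|\le e^{t|j|}$ on $\overline E_t(B)$. The monomial coefficients of $p\in\cP_d$ have modulus at most $e^{Cd}\|p\|_B$.
\item[(P2)] For $p\in\cP_d$, Markov's inequality gives $\|\partial_ip\|_B\le Cd^2\|p\|_B$. Hence $|p|\ge\|p\|_B/2$ on a subset of $B$ of measure at least $cd^{-2D}$.
\item[(P3)] If $Q$ is holomorphic near $\overline E_{t_1}(B)$, then $\log\max_{\overline E_t(B)}|Q|$ is convex in $t\in[0,t_1]$.
\end{itemize}
For (P3), rescale $B$ to the cube and put $J(\zeta)=(\zeta+\zeta^{-1})/2$. Apply Hadamard's three-circles theorem to $\zeta\mapsto Q(J(\zeta e^{\mathrm i\phi_1}),\dots,J(\zeta e^{\mathrm i\phi_D}))$ and take the supremum over $\phi$.

Let $\beta^*=\sup_\M\beta>0$. If a component of $r_{M_0}$ takes a negative value, then for all $M$ near $M_0$ we have $\beta(M)=0$ and
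\begin{equation}\label{eq:incompatible}
\|Mr-b_0\|_2\ge c\|r-r_M\|_2\ge c\quad\text{for every probability vector function }r.
\end{equation}
The following lemma treats the other mechanisms.

\begin{lemma}\label{lem:degree}
Let Assumption~\ref{ass:truth} hold and $r_{M_0}\ge0$. Consider either of the following cases.
\begin{itemize}
\item[(a)] $b_0$ is an entire ratio, $M_0\in\M^\circ$, $u<k$ is given, and $t>\beta_u(M_0)$.
\item[(b)] $\beta(M_0)<\beta^*$, $t>\beta(M_0)$, and $u<k$ is suitably chosen.
\end{itemize}
There are a neighborhood $N$ of $M_0$, a stratum $s$, a box $B$ and an integer $d_0$ such that, for all $M\in N$, we have $r_M(\cdot,s)\ge c$ on $B$, and for all $d\ge d_0$ and all continuous logits $f$,
\[
\|Mr-b_0\|_2\le e^{-td}\quad\Longrightarrow\quad\dist_B\big(f_u(\cdot,s),\cP_d\big)>e^{-td}.
\]
If $M_0\in\M^\circ$, then $B=[-1,1]^D$.
\end{lemma}

\begin{proof}
We suppress $s$ once it is chosen, and define $f_{M,u}$ wherever $r_M>0$.

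\emph{Step 1: choice of domains.} We find $B$, a vector $F$, and $0\le t_-<t_0<t_1$ such that:
\begin{itemize}
\item[(i)] $F$ is holomorphic near $\overline E_{t_1}(B)$, and on $B$ it equals $b_0$ times a positive scalar function;
\item[(ii)] $r_{M_0}>0$ on $B$, and all the logits of $r_{M_0}$ are holomorphic near $\overline E_{t_-}(B)$;
\item[(iii)] $f_{M_0,u}$ has no holomorphic extension to $E_{t_0}(B)$;
\item[(iv)] $t(t_1-t_0)>t_0(t_1-t_-)$, which implies $t>t_0$.
\end{itemize}

In case (a), take the cube, $t_-=0$, $t_0\in(\beta_u(M_0),t)$, a stratum where (iii) holds, the entire vector $F$, and $t_1$ large.

In case (b) with $M_0\in\M^\circ$, take the cube and $u$ with $\beta_u(M_0)=\beta(M_0)$. Choose $M_1$ and $t_1$ with $\beta(M_0)<t_1<\beta(M_1)$, and put $F=M_1e^{f_{M_1}}$. Take $t_-<\beta(M_0)<t_0$ close enough for (iv), and a stratum where (iii) holds.

In case (b) with $M_0\notin\M^\circ$, take a stratum on which a component of $r_{M_0}$ has a zero. Put $F=b_0$ and $t_-=0$. Choose $t_1$ so small that (i) holds for every box in the cube, and then $t_0$ so small that (iv) holds. By Assumption~\ref{ass:truth} and analyticity, $r_{M_0}(v_1)>0$ at some interior point $v_1$. Let $B_\kappa=v_1+\kappa([-1,1]^D-v_1)$, and let $\kappa_0\le1$ be the least $\kappa$ for which $B_\kappa$ contains a zero $v_0$ of a component. Some $f_{M_0,u}$ is unbounded on the segment $[v_1,v_0)$, on which it is real-analytic. Take $B=B_\kappa$ with $\kappa<\kappa_0$ so close to $\kappa_0$ that $B_{\kappa_0}\subset E_{t_0}(B)$. A holomorphic extension would agree with $f_{M_0,u}$ on that segment and be bounded there. Hence (iii) holds.

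In all cases, $r_M$ is proportional to $M^{-1}M_0e^{f_{M_0}}$. As $M\to M_0$, the componentwise ratio of this vector to $e^{f_{M_0}}$ tends to one uniformly near $\overline E_{t_-}(B)$. So for $M$ in a small neighborhood $N$, we have $r_M\ge c$ on $B$, and $f_{M,u}$ is holomorphic and uniformly bounded on a fixed neighborhood of $\overline E_{t_-}(B)$.

\emph{Step 2: a nonzero winding number.} Put $g=(M^{-1}F)_u$ and $h=(M^{-1}F)_k$, so that $f_{M,u}=\log(g/h)$ on $B$. We claim that for $M=M_0$ there is a closed curve $\Gamma$ in $\Omega=E_{t_0}(B)\setminus\{gh=0\}$ with
\begin{equation}\label{eq:wind}
\oint_\Gamma\Big(\frac{dg}{g}-\frac{dh}{h}\Big)\in2\pi\mathrm i\,\mathbb Z\setminus\{0\}.
\end{equation}
Otherwise the integrand has a holomorphic primitive on $\Omega$ that extends $f_{M_0,u}$. Around any zero of $gh$ in $E_{t_0}(B)$, choose a small disc in a complex line whose boundary avoids the zeros. Nearby parallel discs have the same property. On each such disc, the primitive has finitely many singularities. At each of them its derivative has at most a simple pole with zero residue, so the singularity is removable. By the maximum principle, the primitive is bounded near the chosen zero. Riemann's extension theorem then extends it to $E_{t_0}(B)$, contradicting (iii). After shrinking $N$, \eqref{eq:wind} holds and $|gh|\ge c$ on $\Gamma$ for all $M\in N$.

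\emph{Step 3: from probabilities to derivatives of logits.} Suppose that $M\in N$, $\|Mr-b_0\|_2\le e^{-td}$, and $\|f_u-p\|_B\le e^{-td}$ for some $p\in\cP_d$. We derive a contradiction for large $d$, with constants uniform in $M$. Since $\expit f_u=r_u/(r_u+r_k)$ and $r_M\ge c$, we have $|\expit f_u-\expit f_{M,u}|\le C|r-r_M|$ on $B$. By (P1), a Chebyshev truncation $\tilde p$ of $f_{M,u}$ of degree at most $Cd$ has error at most $e^{-td}$ in $C^1(B)$. Thus
\[
\|\expit p-\expit\tilde p\|_{L^2(B)}\le Ce^{-td}.
\]
As $\tilde p$ is bounded, (P2) applied to $p-\tilde p$ bounds the left side below by $cd^{-D}\min\{\|p-\tilde p\|_B,1\}$. Using (P2) again,
\begin{equation}\label{eq:deriv}
\|\partial_ip-\partial_if_{M,u}\|_B\le Cd^{D+2}e^{-td},\qquad i=1,\dots,D.
\end{equation}

\emph{Step 4: continuation past the singularity.} The function $Q_i=gh\,\partial_ip-h\,\partial_ig+g\,\partial_ih$ is holomorphic near $\overline E_{t_1}(B)$. By \eqref{eq:deriv}, $|Q_i|\le d^Ce^{-td}$ on $B$. By (P1), Step~1, \eqref{eq:deriv} and $t>t_-$, the Chebyshev coefficients of $\partial_ip$ are at most $d^Ce^{-t_-|j|}$ for $|j|\le d$. Hence $|Q_i|\le d^Ce^{(t_1-t_-)d}$ on $\overline E_{t_1}(B)$. Now (P3) and (iv) give
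\[
\max_{\overline E_{t_0}(B)}|Q_i|\le d^C\exp\Big\{-\frac{d}{t_1}\big[t(t_1-t_0)-t_0(t_1-t_-)\big]\Big\}\longrightarrow0.
\]
However, $\oint_\Gamma dp=0$, so $\oint_\Gamma\sum_iQ_i\,dv_i/(gh)$ has modulus at least $2\pi$ by \eqref{eq:wind}. This is the contradiction.
\end{proof}

Lemma~\ref{lem:degree} also gives semicontinuity. If $\beta_u(M)>t$, then (P1) yields polynomial approximations of $f_{M,u}$ with error $o(e^{-td})$. Taking $f=f_M$ in the lemma therefore shows that $\beta_u\le t$ on $N$. By case (b) and the observation preceding \eqref{eq:incompatible}, $\beta$ is upper semicontinuous wherever $\beta<\beta^*$, and hence everywhere. For an entire ratio, case (a) shows that $I$ is lower semicontinuous on $\M^\circ$. At every other point, $\beta$ tends to zero and $I\ge\beta^{-(D+1)}$ tends to infinity. Thus $I$ is lower semicontinuous on $\M$, and both sets $\M^*$ are nonempty compact subsets of $\M^\circ$.

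\subsection{Prior Probabilities}
Put $\lambda(d)=\frac12d\log d$, with $\lambda(0)=0$, and
\[
\Psi(d)=\frac{S\log d}{2}\sum_{|j|\le d}(d-|j|)=\frac{S\log d}{2}\binom{d+D}{D+1}\sim\frac{S\,d^{D+1}\log d}{2\,(D+1)!}.
\]
Comparing covariances gives the representation
\begin{equation}\label{eq:series}
G_u(v,s)=\omega(v)\sum_{j\in\mathbb N_0^D}\xi_j(s)\frac{v^j}{w_j},\qquad \omega(v)=e^{-\sum_iv_i^2/(2\rho_i^2)},\qquad w_j=\rho^j\sqrt{j!}.
\end{equation}
The $\xi_j\in\mathbb R^S$ are independent centered normal vectors. Their common covariance is the kernel matrix of the strata, which has unit diagonal and eigenvalues bounded away from zero. Since $D^{-|j|}|j|!\le j!\le|j|!$, we have $\log w_j=\lambda(|j|)+O(|j|)$.

Let $\Xi_u=\sup_j\|\xi_j\|_\infty/(1+|j|)$. A union bound gives $\Pi\{\Xi_u>\ell\}\le Ce^{-\ell^2/2}$. By Cauchy--Schwarz, $|G_u(v,s)|\le C\Xi_ue^{C|v|^2}$ on $\mathbb C^D$. Cauchy's estimate for $\zeta\mapsto G_u(\zeta v,s)$ on $|\zeta|=\sqrt d$ then gives, for $d\ge4$,
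\begin{equation}\label{eq:taylor}
\dist_{[-1,1]^D}\big(f_u(\cdot,s),\cP_d\big)\le\alpha_u\Xi_u\,e^{-\lambda(d)+Cd}.
\end{equation}

\begin{lemma}\label{lem:prior}
Fix $t>0$, and let $d\to\infty$.
\begin{itemize}
\item[(a)] Let $h$ be real on the cube and holomorphic near $\overline E_t$, on every stratum. Then $-\log\Pi\{\|f_u-h\|_\infty\le Ce^{-td}\}$ is at most $d^{(\gamma+o(1))d}$ for light tails, and at most $(1+o(1))\Psi(d)$ for heavy tails.
\item[(b)] Fix a box $B$, and let $\mathcal E_d$ be the event that $\dist_B(f_u(\cdot,s),\cP_d)>e^{-td}$ for some $s$. For light tails, $\Pi(\mathcal E_d)\le\exp\{-d^{(\gamma-o(1))d}\}$.
\item[(c)] Fix also $K>0$ and $S'\ge1$ of the strata. Let $\mathcal F_d$ be the event that on each of them, $\{v\in B:|f_u(v,s)|>K\}$ has measure at most $Ke^{-2td}$. For heavy tails, $\Pi(\mathcal E_d\cap\mathcal F_d)\le\exp\{-(S'/S-o(1))\Psi(d)\}$.
\end{itemize}
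\end{lemma}

\begin{proof}
(a) Condition on $\alpha_u=\alpha$ and on a value $c_u\in[-1,1]$. By (P1) on a slightly larger ellipse, $(h-c_u)/\omega$ is within $Ce^{-td}$ of a polynomial $\sum_{|j|\le d}P_j(s)v^j$ with $|P_j(s)|\le e^{Cd}$. Put $P_j=0$ for $|j|>d$. By \eqref{eq:series}, the desired event occurs if
\[
\|\xi_j-w_jP_j/\alpha\|_\infty\le\delta_j:=2^{-|j|}w_je^{-td}/\alpha\quad\text{for all }j.
\]
For $\xi\sim N(0,\Sigma)$ and a symmetric set $H$, averaging the density over $\pm\xi$ gives $P(\xi\in\mu+H)\ge e^{-\mu^\top\Sigma^{-1}\mu/2}P(\xi\in H)$. So the conditional probability is at least
\[
\exp\{-\alpha^{-2}e^{2\lambda(d)+Cd}\}\prod_j\Pi\{\|\xi_j\|_\infty\le\delta_j\}.
\]
Let $m\ge d$ be an integer with $\alpha e^{td}\le e^{\lambda(m)}$. Then $\log\delta_j\ge\lambda(|j|)-\lambda(m)-C|j|$. The negative logarithm of the $j$th factor is at most $S\log_+(1/\delta_j)+C$. For $|j|\le2m$, this is at most $\frac S2(m-|j|)_+\log m+Cm$. For $|j|>2m$ and large $m$, we have $\delta_j\ge|j|$, and these factors together contribute $o(1)$. The product is therefore at least $\exp\{-(1+o(1))\Psi(m)\}$.

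For heavy tails, restrict $\alpha$ to $[\ell,2\ell]$ with $\ell=e^{\lambda(d)+Cd}$. This has probability $e^{-o(\Psi(d))}$, makes the first factor at least $e^{-1}$, and allows $m=(1+o(1))d$. For unbounded light tails, restrict $\alpha$ to $(\ell,\ell^2]$ with $\ell=e^{(1-\gamma)\lambda(d)}$, and take $m=3d$. Since $\theta(1-\gamma)=2\gamma$, the total negative log probability is at most $\ell^{\theta+o(1)}+e^{2\gamma\lambda(d)+Cd}+C\Psi(3d)=d^{(\gamma+o(1))d}$. For bounded amplitudes, restrict $\alpha$ to a fixed compact subset of $(0,\infty)$ of positive probability, and take $m=d$.

(b) By \eqref{eq:taylor}, $\mathcal E_d$ implies $\alpha_u\Xi_u>\ell:=e^{\lambda(d)-Cd}$. Hence $\alpha_u>\ell^{1-\gamma}$ or $\Xi_u>\ell^\gamma$, which has probability at most $\exp\{-\ell^{2\gamma-o(1)}\}$ for unbounded light tails. For bounded amplitudes, use $\Xi_u>c\ell$ instead.

(c) The event $\Xi_u>e^d$ has negligible probability. Outside it, $\mathcal E_d$ implies $\alpha_u\ge e^{\lambda(d)-Cd}$. Condition on such an $\alpha_u$, on $c_u$, and on the $\xi_j$ with $|j|>d$. Suppose that two values $\xi,\xi'$ of the remaining coefficients both satisfy $\mathcal F_d$. On each of the $S'$ strata, the polynomial $\sum_{|j|\le d}(\xi_j(s)-\xi'_j(s))v^j/w_j$ is bounded by $C/\alpha_u$ outside a subset of $B$ of measure $2Ke^{-2td}$. By (P2), it is bounded by $2C/\alpha_u$ on all of $B$. By (P1),
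\[
|\xi_j(s)-\xi_j'(s)|\le e^{Cd}w_j/\alpha_u\le\exp\{-\tfrac12(d-|j|)\log d+Cd\}.
\]
So the admissible coefficients lie in a box with these side lengths. The $\xi_j$ are independent with bounded marginal densities. Hence the conditional probability of $\mathcal F_d$ is at most $\exp\{-(S'/S)\Psi(d)+Cd^{D+1}\}$.
\end{proof}

\subsection{Marginal Likelihoods}
Let $R_n=\prod_{i\le n}b_{W_i}(Z_i)/b_{0,W_i}(Z_i)$. For Borel $H\subset\M$, put $\cL_n(H)=\int_{\{M\in H\}}R_n\,d\Pi$, so that $\Pi_n(H)=\cL_n(H)/\cL_n(\M)$. Since $\M^\circ$ is nonempty, $b_0$ is bounded away from zero.

\begin{lemma}\label{lem:lik}
Fix $H$ and a deterministic sequence $\epsilon_n\to0$. Almost surely, for large $n$, we have $\cL_n(\M)\le n^2$ and
\begin{align}
\cL_n(H)&\ge\Pi\{M\in H,\ \|b-b_0\|_\infty\le\epsilon_n\}\,e^{-C(n\epsilon_n^2+\log n)},\label{eq:lik_low}\\
\cL_n(H)&\le n^2\,\Pi\{M\in H,\ \|b-b_0\|_2\le\epsilon_n\}+e^{-cn\epsilon_n^2+(\log n)^C}+\Delta_n.\label{eq:lik_up}
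\end{align}
Here $c$ and $C$ do not depend on $(\epsilon_n)$. We have $\Delta_n=e^{-n}$ for light tails and $\Delta_n=e^{-c(\log n)^{D+2}}$ for heavy tails.
\end{lemma}

\begin{proof}
Given $Z_1,\dots,Z_n$, the prior is fixed and $R_n$ has mean one. By Markov's inequality and the Borel--Cantelli lemma, for any sequence of parameter sets $\mathcal A_n$ not depending on the $W_i$, eventually
\begin{equation}\label{eq:markov}
\int_{\mathcal A_n}R_n\,d\Pi\le n^2\,\Pi(\mathcal A_n).
\end{equation}

For \eqref{eq:lik_low}, apply Jensen's inequality to the prior conditioned on the displayed event. The average of $\log R_n$ under that prior is a sum of $n$ conditionally independent terms. Each is bounded by $C\epsilon_n$ in absolute value and has conditional mean at least $-C\epsilon_n^2$. By Hoeffding's inequality, the sum exceeds $-Cn\epsilon_n^2-C\epsilon_n\sqrt{n\log n}$ with probability at least $1-n^{-2}$. The Borel--Cantelli lemma gives the claim.

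For \eqref{eq:lik_up}, let $d=\lceil(\log n)^{D+2}\rceil$, and consider the sieve on which $|c_u|\le e^d$ and $\alpha_u\Xi_u\le e^d$ for all $u$. By the tail conditions and \eqref{eq:markov}, its complement contributes at most $\Delta_n$. On the sieve, \eqref{eq:taylor} and (P1) place each $f_u(\cdot,s)$ within $n^{-3}$ of a member of $\cP_d$ with coefficients at most $e^{Cd}$. Discretize these coefficients and $\M$. This gives a deterministic collection of at most $\exp\{(\log n)^C\}$ probability vector functions $b'$, such that every $b$ in the sieve is uniformly within $n^{-2}$ of one of them. Let $R_n'$ be $R_n$ with $b'+n^{-2}$ in place of $b$. The lower bound on the density of $Z$ gives
\[
\E\sqrt{R_n'}\le\Big(\E\sum_w\sqrt{b'_w(Z)b_{0,w}(Z)}+k/n\Big)^n\le\exp\{k-cn\|b'-b_0\|_2^2\}.
\]
By Markov's inequality, a union bound and the Borel--Cantelli lemma, eventually $R_n\le\exp\{-cn\|b-b_0\|_2^2+(\log n)^C\}$ throughout the sieve. Use this bound where $\|b-b_0\|_2>\epsilon_n$, and \eqref{eq:markov} where $\|b-b_0\|_2\le\epsilon_n$.
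\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
The properties of $\M^*$ were shown after Lemma~\ref{lem:degree}. Note that $d\sim\kappa d_n$ implies $d^{(\gamma+o(1))d}=n^{\kappa+o(1)}$ and $ne^{-2td}=n^{1-o(1)}$.

Let $M_0\in\cO\cap\M^\circ$ for an open set $\cO$. Take $0<t'<\beta(M_0)$, $0<\kappa'<1$ and $d=\lfloor\kappa'd_n\rfloor$. If $\|M-M_0\|\le e^{-t'd}$ and $\|f_u-f_{M_0,u}\|_\infty\le Ce^{-t'd}$ for all $u$, then $\|b-b_0\|_\infty\le Ce^{-t'd}$. By Assumption~\ref{ass:prior} and Lemma~\ref{lem:prior}(a), this has prior probability at least $\exp\{-n^{\kappa'+o(1)}\}$. Thus \eqref{eq:lik_low} gives
\begin{equation}\label{eq:L1}
\cL_n(\cO)\ge\exp\{-Cne^{-2t'\kappa'd_n}\}.
\end{equation}
Dividing by $\cL_n(\M)\le n^2$, and letting $t'\uparrow\sup_\cO\beta$ and $\kappa'\uparrow1$, proves \eqref{eq:light_low}.

By upper semicontinuity, $\max_\cC\beta<\beta^*$. Take $t>\max_\cC\beta$, $\kappa>1$ and $d=\lceil\kappa d_n\rceil$. Cover $\cC$ by finitely many neighborhoods from \eqref{eq:incompatible} and Lemma~\ref{lem:degree}(b). By Lemma~\ref{lem:prior}(b),
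\[
\Pi\{M\in\cC,\ \|b-b_0\|_2\le e^{-td}\}\le\exp\{-n^{\kappa-o(1)}\}.
\]
Hence \eqref{eq:lik_up} gives
\begin{equation}\label{eq:L2}
\cL_n(\cC)\le\exp\{-cne^{-2t\kappa d_n}\}.
\end{equation}
When $t\kappa<\beta^*$, apply \eqref{eq:L1} to $\cO=\M$ with $t'\kappa'>t\kappa$. Its exponent is then negligible relative to that of \eqref{eq:L2}. So \eqref{eq:L2} also holds for $\Pi_n(\cC)$, with a smaller $c$. Letting $t\downarrow\max_\cC\beta$ and $\kappa\downarrow1$ proves \eqref{eq:light_up}, and concentration follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Semicontinuity was shown after Lemma~\ref{lem:degree}, and $I$ is finite on $\M^\circ$. Note that $d\sim\log n/(2t)$ implies $\Psi(d)\sim t^{-(D+1)}V_n$.

Let $M_0\in\cO\cap\M^\circ$ and $0<t_u<\beta_u(M_0)$. Apply Lemma~\ref{lem:prior}(a) to $f_{M_0,u}$ with degree $\lceil\log n/(2t_u)\rceil$, and require $\|M-M_0\|\le n^{-1/2}$. Prior independence and \eqref{eq:lik_low}, with $\epsilon_n=Cn^{-1/2}$, give $\log\cL_n(\cO)\ge-(\sum_ut_u^{-(D+1)}+o(1))V_n$. Therefore
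\begin{equation}\label{eq:H1}
\liminf_n V_n^{-1}\log\cL_n(\cO)\ge-\inf_\cO I.
\end{equation}

For the upper bound, take $\epsilon_n=n^{-1/2}(\log n)^{C_1}$. Choose $C_1$ so large that the last two terms of \eqref{eq:lik_up} are at most $e^{-c(\log n)^{D+2}}$. They are negligible because $V_n=o((\log n)^{D+2})$. It remains to bound $\pi_n(N)=\Pi\{M\in N,\ \|b-b_0\|_2\le\epsilon_n\}$ for small neighborhoods $N$ of each $M_0$.

Suppose first that $M_0\in\M^\circ$. For each $u$ with $\beta_u(M_0)<\infty$, take $t_u>\beta_u(M_0)$ and degree $d=\lfloor\log(1/\epsilon_n)/t_u\rfloor$. For small $N$, Lemma~\ref{lem:degree}(a) shows that the event defining $\pi_n(N)$ implies $\mathcal E_d$ for $f_u$. We may also assume that $r_M\ge c$ on all strata for $M\in N$. Since $\|r-r_M\|_2\le C\epsilon_n$, we then have $r\ge c/2$ outside a set of measure $C\epsilon_n^2$. This implies $\mathcal F_d$ for $f_u$, with $S'=S$ and a fixed $K$. These events do not involve $M$ and are independent across $u$. Lemma~\ref{lem:prior}(c) gives
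\[
\log\pi_n(N)\le-\Big(\sum_{u:\,\beta_u(M_0)<\infty}t_u^{-(D+1)}-o(1)\Big)V_n.
\]

If $r_{M_0}\ge0$ but $M_0\notin\M^\circ$, use Lemma~\ref{lem:degree}(b) and the same argument on its box and stratum, with $S'=1$. This gives $\log\pi_n(N)\le-(S^{-1}t^{-(D+1)}-o(1))V_n$, where $t>0$ can be taken arbitrarily small. For every other $M_0$, \eqref{eq:incompatible} gives $\pi_n(N)=0$ eventually.

Thus, for every number $I_0<I(M_0)$, some neighborhood $N$ of $M_0$ satisfies $\limsup_nV_n^{-1}\log\cL_n(N)\le-I_0$. By compactness,
\begin{equation}\label{eq:H2}
\limsup_n V_n^{-1}\log\cL_n(\cC)\le-\inf_\cC I.
\end{equation}
Applied to $\M$, \eqref{eq:H1} and \eqref{eq:H2} give $V_n^{-1}\log\cL_n(\M)\to-\min_\M I$. Subtracting completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
(a) We use the theorem of \citet{borel}: if finitely many entire functions $h_i$ of one variable have nonconstant pairwise differences, then the $e^{h_i}$ are linearly independent over $\mathbb C$. It extends to $\mathbb C^D$ by restriction to a line on which the differences remain nonconstant.

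The vector $F=M_1e^{f_{M_1}}$ exhibits $b_0$ as an entire ratio. By Borel's theorem, its components are linearly independent on each stratum, so Assumption~\ref{ass:truth} holds. We have $\beta(M_1)=\infty$ and $I(M_1)=0$, and these two properties are equivalent for any $M$.

Suppose that $\beta(M)=\infty$, and fix a stratum. By the identity theorem, $M^{-1}M_1e^{f_{M_1}}=\varphi\,e^{f_M}$ on $\mathbb C^D$, where $\varphi$ is the last component of the left side. The left side is never the zero vector, so $\varphi$ has no zeros. Each row $(\ell_1,\dots,\ell_k)$ of $M^{-1}M_1$ therefore satisfies $\sum_u\ell_ue^{f_{M_1,u}}=e^h$ for an entire function $h$. At most one difference $h-f_{M_1,u}$ is constant, so Borel's theorem forces exactly one $\ell_u$ to be nonzero. Since $M^{-1}M_1$ is invertible with unit column sums, it is a permutation matrix. As $\M$ is labeled, $M=M_1$.

(b) If $\beta^*=\infty$, a maximizer has an entire logit. Either part (a) applies, or $b_0$ is constant on a stratum, which is a doubly periodic case. So let $\beta^*<\infty$. If $M$ has off-diagonal entry $\chi<1/2$, then
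\[
\frac{r_{M,1}}{r_{M,2}}=\frac{b_{0,1}-\chi}{1-\chi-b_{0,1}}.
\]
For a maximizer $M$, this meromorphic function has a zero or pole on the boundary of $E_{\beta^*}$, on some stratum. At that point, $b_{0,1}$ equals $\chi$ or $1-\chi$. If there are infinitely many maximizers, then on some stratum $h(\zeta)=b_{0,1}(\cos\zeta,s)$ is real at infinitely many points $\phi+\mathrm i\beta^*$ with $\phi\in[0,2\pi]$. Since $h$ is meromorphic and real on the real axis, $h(\phi+\mathrm i\beta^*)=h(\phi-\mathrm i\beta^*)$ at these points, and hence identically. So $h$ has periods $2\pi$ and $2\mathrm i\beta^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
(a) On each stratum, approximate the logits of $M_1^{-1}b$ uniformly by polynomials with nonconstant pairwise differences, keeping the last one zero. Let $r$ be the resulting probability vector, and put $b_0=M_1r$. For a close enough approximation, $M_0^{-1}b_0>0$, so $b_0$ arises from a causal model with mechanism $M_0$. Now apply Proposition~\ref{prop:unique}(a) and Theorem~\ref{thm:light} or \ref{thm:heavy}.

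(b) Let $\cO$ range over a countable base of $\M$ and $m$ over the positive integers. Define
\[
\mathcal U_\cO=\{b:\cO\cap\M^\circ(b)\ne\emptyset\},\qquad
\mathcal V_{\cO,m}=\{b:\E_b\,\Pi_n(\cO)>1-1/m\text{ for some }n\ge m\}.
\]
Each $\mathcal V_{\cO,m}$ is open, because the law of a sample of fixed size is continuous in $b$ in total variation. By part (a), its closure contains $\mathcal U_\cO$. Hence $\mathcal U_\cO\setminus\mathcal V_{\cO,m}$ is nowhere dense. For $b_0$ outside the union of these sets, $\limsup_n\E_{b_0}\Pi_n(\cO)=1$ whenever $\cO$ meets $\M^\circ(b_0)$. Taking base sets that shrink to $M$ gives the required subsequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:policy}]
Since $M^*\in\M^\circ$, at $\boldsymbol\nu_0$ the vectors $(M^*)^{-1}p_{a,x}=\E[r_{M^*}(Z)\mid A=a,X=x]$ are strictly positive. So $B_{M^*}(p_{a,x})$ is invertible and $T$ is continuous at $(M^*,\boldsymbol\nu_0)$. The product of the two modules concentrates at this point. Hence the posterior law of $T$ converges in probability to the point mass at $\tau^*$, and so do its quantiles to $\tau^*$.
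\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Here $v=y$ and $s=a$, and the density of $Z$ is bounded away from zero. Bayes' rule gives $p(U=2\mid A=a,W=w)=1/17,\ 1/2,\ 1/2,\ 16/17$ for $(a,w)=(0,1),(0,2),(1,1),(1,2)$. The means $m_{a,w}=\E[Y\mid A=a,W=w]$ are therefore
\[
m_{0,1}=-\tfrac3{17},\qquad m_{0,2}=0,\qquad m_{1,1}=-\tfrac1{20},\qquad m_{1,2}=\tfrac3{17}-\tfrac1{20}.
\]
On stratum $a$, let $F_w(y)$ be the joint density of $(Y,A,W)$ at $(y,a,w)$. It is a positive multiple of $1+3m_{a,w}y$. The two components are linearly independent, so $b_0$ is an entire ratio satisfying Assumption~\ref{ass:truth}.

For $M\in\M^\circ$, the $u$th component of $M^{-1}F$ is a positive multiple of $1+\kappa_{ua}(M)y$, where $|\kappa_{ua}(M)|<1$ and $\kappa_{1a}(M)\ne\kappa_{2a}(M)$. The singularities of the logit are the real points $-1/\kappa_{ua}(M)$ for the nonzero slopes. Hence
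\[
\beta(M)=\arcosh\Big(1\big/\max_{u,a}|\kappa_{ua}(M)|\Big).
\]
If $\sigma^2>0$, all entries of $M$ are positive. Since $F=M(M^{-1}F)$, each slope $3m_{a,w}$ then lies strictly between $\kappa_{1a}(M)$ and $\kappa_{2a}(M)$. So the identity matrix is the unique maximizer of $\beta$, and also the unique minimizer of $I$ because $k=2$. The largest absolute slope is $9/17$ at the identity and $3/4$ at the true mechanism. Theorems~\ref{thm:light} and \ref{thm:heavy} give the first claim. At the identity, $T=m_{1,w}-m_{0,w}=3/17-1/20=43/340$ for both $w$, and Corollary~\ref{cor:policy} gives the rest.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Aurzada et~al.(2008)]{aurzada} Aurzada, F., Ibragimov, I.~A., Lifshits, M.~A., and van Zanten, J.~H. (2008). Small deviations of smooth stationary Gaussian processes. arXiv:0803.4238.
\bibitem[Borel(1897)]{borel} Borel, \'E. (1897). Sur les z\'eros des fonctions enti\`eres. \emph{Acta Mathematica}, 20:357--396.
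\bibitem[Castillo(2008)]{castillo} Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics}, 2:1281--1299.
\bibitem[Duan et~al.(2021)]{duan} Duan, R., Ning, Y., Shi, J., Carroll, R.~J., Cai, T., and Chen, Y. (2021). On the global identifiability of logistic regression models with misclassified outcomes. arXiv:2103.12846.
\bibitem[Florens and Simoni(2021)]{florens} Florens, J.-P. and Simoni, A. (2021). Revisiting identification concepts in Bayesian analysis. arXiv:2110.09954.
\bibitem[Freedman(1965)]{freedman} Freedman, D.~A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. \emph{Annals of Mathematical Statistics}, 36:454--456.
\bibitem[Ghosal et~al.(2000)]{ghosal} Ghosal, S., Ghosh, J.~K., and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28:500--531.
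\bibitem[Gustafson(2015)]{gustafson} Gustafson, P. (2015). \emph{Bayesian Inference for Partially Identified Models}. CRC Press.
\bibitem[Karvonen and Oates(2026)]{karvonen} Karvonen, T. and Oates, C.~J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.
\bibitem[K\"uhn(2011)]{kuhn} K\"uhn, T. (2011). Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{Journal of Complexity}, 27:489--499.
\bibitem[Kuroki and Pearl(2014)]{kuroki} Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 101:423--437.
\bibitem[Liu and Ghassami(2026)]{liu} Liu, C. and Ghassami, A. (2026). Treatment policy design in the presence of measurement error. arXiv:2611.28372.
\bibitem[Moon and Schorfheide(2012)]{moon} Moon, H.~R. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. \emph{Econometrica}, 80:755--782.
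\bibitem[Poirier(1998)]{poirier} Poirier, D.~J. (1998). Revising beliefs in nonidentified models. \emph{Econometric Theory}, 14:483--509.
\bibitem[Pramanick and Karvonen(2026)]{pramanick} Pramanick, S. and Karvonen, T. (2026). Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930.
\bibitem[Steinwart et~al.(2006)]{steinwart} Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Transactions on Information Theory}, 52:4635--4643.
\bibitem[Tamer and Walker(2026)]{tamer} Tamer, E. and Walker, C.~D. (2026). Nonparametric Bayesian inference for partially identified discrete response models. arXiv:2608.25814.
\bibitem[Trefethen(2013)]{trefethen} Trefethen, L.~N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\bibitem[Tuo and Wu(2016)]{tuo} Tuo, R. and Wu, C.~F.~J. (2016). A theoretical framework for calibration in computer models: parametrization, estimation and convergence properties. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 4:767--795.
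\bibitem[van der Vaart and van Zanten(2011)]{vdv} van der Vaart, A. and van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. \emph{Journal of Machine Learning Research}, 12:2095--2119.
\bibitem[Walsh(1935)]{walsh} Walsh, J.~L. (1935). \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society.
\bibitem[Wong and Shen(1995)]{wong} Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23:339--362.
\end{thebibliography}

\end{document}
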